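# The Approximation Threshold of Chance-Constrained Programs with Recovery under Log-Concave Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage chance-constrained programs with recovery, in which the outcomes exempted from normal operation pay the cost of a relaxed second-stage problem. Costs are nonnegative, and the randomness is log-concave and enters only the right-hand side. We show that a convex program meets the chance constraint exactly at no more than twice the optimal cost, and that every smaller factor is NP-hard to achieve. If the risk level $\epsilon$ may be multiplied by $\alpha\ge1$, the best factor tends to $2\alpha/(2\alpha-1)$ as $\epsilon\to0$. For multi-stage problems with independent log-concave noise and $\alpha>1$, a convex dynamic program attains the factor $\alpha/(\alpha-1)$ for every horizon and dimension. As $\alpha\downarrow1$, the best worst-case factor stays at most $2+e$ with three stages, and grows as $(\alpha-1)^{-1+o(1)}$ with any larger fixed number of stages. Our algorithms assume finite Lipschitz costs, bounded in the multi-stage case, and incur an additive error $\gamma$. For fixed $\alpha$, $\epsilon$ and horizon, they run in time polynomial in the input size, the numerical scale of the data and $1/\gamma$.

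**Keywords** two-stage stochastic programming · chance constraints · recovery · log-concavity · hardness of approximation

## 1 Introduction

A chance constraint lets a plan fail with probability at most $\epsilon$, but says nothing about what a failure costs. Prékopa [15] places such a constraint on the solvability of a second-stage problem, and obtains convexity from log-concavity. For finite distributions, Luedtke [11] gives a branch-and-cut algorithm for problems without second-stage costs. See Küçükyavuz and Jiang [9] for a survey and Pathy and Rahimian [14] for recent cuts.

Liu et al. [10] introduce the chance-constrained mathematical program with recovery (CCMPR). Each outcome is served either by a normal recourse problem or by a relaxed recovery problem. Both incur costs, and recovery may be used with probability at most $\epsilon$. With Gaussian demands, their optimality cuts solve most test instances without recovery, but few with recovery. They ask for more efficient algorithms for the recovery model.

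The known guarantees do not answer this question. Conditional value-at-risk approximations [13, 4] are safe, but need not be near-optimal. For covering problems with $m$ equally likely scenarios, Ahmed and Xie [1] and Jiang and Xie [7] obtain the ratio $\lfloor m\epsilon\rfloor+1$. Swamy [19] and Xie and Ahmed [21] obtain constant ratios for covering problems by inflating the risk. Multi-stage problems have been treated by branch-and-cut [22] and by dynamic programs that are exact but generally nonconvex [17, 18]. When the objective is the probability of success alone, log-concavity propagates through the stages [20].

In this paper we determine how well two-stage CCMPR can be approximated under log-concave right-hand sides, and how the answer changes with more stages. The table gives our bounds on the cost factor when the risk may be $\alpha\epsilon$, under the assumptions of §2 and §5.

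| Stages | Achievable | NP-hard |
|---|---|---|
| 2 | $\min\{2,\frac{2\alpha}{2\alpha-1}+\epsilon\}$ for $\alpha\ge1$ | below $\frac{2\alpha}{2\alpha-1}$, for small $\epsilon$ |
| 3 | $\min\{2+e,\frac{\alpha}{\alpha-1}\}$ for $\alpha>1$ | as for two stages |
| fixed, at least 4 | $\frac{\alpha}{\alpha-1}$ for $\alpha>1$ | also $(\alpha-1)^{-1+o(1)}$ as $\alpha\downarrow1$, for suitable $\epsilon$ |

Without recovery, the two-stage model is convex, as a direct consequence of the known convexity of quantile functions [8]. The factor two is therefore caused by recovery alone.

In §2 we state the model. In §3 we give a decomposition algorithm with no binary variables or big-$M$ coefficients. In §4 we prove the matching lower bound. We treat multi-stage problems in §5 and conclude in §6.

## 2 Mathematical Models

### 2.1 Two-stage programs with recovery

For a first-stage decision $x\in X$ and an outcome $\xi\in\mathbb R^d$, the normal and recovery costs are

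$$
\begin{aligned}
f(x,\xi)&=\min\{q^\top y: Tx+Wy\ge h(\xi),\ y\ge0\},\\
\bar f(x,\xi)&=\min\{\bar q^\top \bar y: \bar Tx+\bar W\bar y\ge \bar h(\xi),\ \bar y\ge0\},
\end{aligned}\tag{1}
$$

where $h$ and $\bar h$ are affine, and an infeasible problem has value $+\infty$. Both functions are jointly convex. Recovery is *simple* if the second problem is the first with added slack variables of nonnegative cost.

A policy consists of $x\in X$ and a measurable set $R$ of outcomes served by recovery. Its *risk* is $\mathbb P(\xi\in R)$, and its *cost* is

$$
c^\top x+\mathbb E\big[f(x,\xi)\mathbf 1_{\xi\notin R}+\bar f(x,\xi)\mathbf 1_{\xi\in R}\big],\tag{2}
$$

with $0\cdot\infty=0$. Let $v(\epsilon)$ be the infimum of (2) over policies of risk at most $\epsilon$. This is the model of [10] with a continuous distribution. We assume:

- **A1:** $\xi$ has a log-concave density.
- **A2:** $X$ is a nonempty polytope and $0\le\bar f\le f$. For $x\in X$, we have $c^\top x\ge0$ and $\mathbb E\bar f(x,\xi)<\infty$.

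The next assumption is needed only for the algorithm.

- **A3:** We can sample $\xi$. The functions $f,\bar f$ are finite everywhere and $L$-Lipschitz in $x$, for a given $L\ge1$. Moreover, $\|c\|\le L$, $\operatorname{diam}X\le L$, and $\mathbb Ef^4,\mathbb E\bar f^4\le L^4$ on $X$.

We use Prékopa's theorem [16]: under A1, if $g(z,\xi)\ge0$ is log-concave, then so is $z\mapsto\mathbb Eg(z,\xi)$.

### 2.2 Approximation and hardness

Throughout, $\epsilon>0$ and $\alpha\ge1$ are fixed rationals with $\alpha\epsilon<1$. Given $\gamma\in(0,1)$, an *$(\alpha,\beta)$-approximation* returns a possibly randomized policy with

$$
\text{risk}\le\alpha\epsilon,\qquad \text{cost}\le\beta v(\epsilon)+\gamma.
$$

Both quantities are averaged over the algorithm's random choices. Computing and executing the policy must take time polynomial in the input size, $L$ and $1/\gamma$.

A class of problems is *$(\alpha,\beta)$-hard* if, given an instance and $\nu>0$, with $L$ and $1/\nu$ polynomially bounded, it is NP-hard to distinguish the following cases:

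1. $v(\epsilon)\le\nu$;
2. every randomized policy of risk at most $\alpha\epsilon$ costs at least $\beta\nu$.

The cost of a policy can be estimated by simulation. Hence such a class has no $(\alpha,\beta')$-approximation with $\beta'<\beta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 3 Decomposition algorithm for two-stage CCMPR

### 3.1 A convex surrogate

For $0<u<1$, let $Q(x,u)=\inf\{t:\mathbb P(f(x,\xi)\le t)\ge u\}$, and define $\bar Q$ from $\bar f$ in the same way. The following classical fact (see [8]) holds for any jointly convex function in place of $f$.

**Lemma 1** *The function $(x,r)\mapsto Q(x,e^r)$ is convex for $r<0$.*

*Proof* Its epigraph is $\{(x,r,t):\log\mathbb P(f(x,\xi)\le t)\ge r\}$, which is convex by Prékopa's theorem. $\square$

For $0<\delta<1$, define

$$
\Gamma_\delta(x)=c^\top x+\int_0^{1-\delta}Q(x,u)\,du+\int_{1-\delta}^1\bar Q(x,u)\,du.\tag{3}
$$

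This function charges the cheapest normal costs and the most expensive recovery costs. These need not belong to complementary sets of outcomes, so some outcomes may be charged twice. We bound the overcharge by using convexity in the second argument of Lemma 1.

**Lemma 2** *For every $x\in X$,*

$$
\int_{1-\alpha\epsilon}^{1-(\alpha-1)\epsilon}\bar Q(x,u)\,du\le\Big(\frac1{2\alpha-1}+\epsilon\Big)\mathbb E\bar f(x,\xi).\tag{4}
$$

*Proof* The function $\bar Q(x,u)$ is finite, nonnegative, nondecreasing and convex in $\log u$. Hence

$$
\bar Q(x,1-t)=a+\int_t^1\frac{D(s)}{1-s}\,ds
$$

for some $a\ge0$ and some nonincreasing $D\ge0$. Put $\kappa=1/(2\alpha-1)$ and $\chi(s)=\min\{\epsilon,(s-(\alpha-1)\epsilon)_+\}$. By Fubini's theorem, the left side of (4) minus the right side equals

$$
-\kappa a+\int_0^1D(s)\frac{\chi(s)-\kappa s-\epsilon s}{1-s}\,ds\ \le\ \int_0^1D(s)\big(\chi(s)-\kappa s\big)\,ds.
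$$

The inequality holds because $\chi(s)-\kappa s\le\epsilon$.

Since $D$ is a nonnegative mixture of indicators of initial intervals, it suffices to show that $\int_0^{\epsilon w}(\chi(s)-\kappa s)\,ds\le0$ for all $w\ge0$. For $w\ge\alpha$, this integral equals $-\kappa\epsilon^2(w-2\alpha+1)^2/2$. For $w\le\alpha$, it equals $\epsilon^2\big((w-\alpha+1)_+^2-\kappa w^2\big)/2$. This is nonpositive because $(w-\alpha+1)_+\le w/\alpha$ and $\alpha^{-2}\le\kappa$. $\square$

**Theorem 1** *Assume A1 and A2, and let*

$$
\beta^*=\min\Big\{2,\ \frac{2\alpha}{2\alpha-1}+\epsilon\Big\}.
$$

*The function $\Gamma_{\alpha\epsilon}$ is convex, and $\inf_X\Gamma_{\alpha\epsilon}\le\beta^*v(\epsilon)$. For each $x\in X$, the policy that recovers on the fraction $\alpha\epsilon$ of outcomes with the largest normal cost has cost at most $\Gamma_{\alpha\epsilon}(x)$.*

*Proof* Convexity follows from Lemma 1. The expected normal cost of the stated policy is the first integral in (3). Its expected recovery cost is at most the second integral, which is the largest integral of $\bar f$ over an event of probability $\alpha\epsilon$.

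Now take any policy $(x,R)$ of risk at most $\epsilon$. Let $Y$ be its realized second-stage cost, with quantile function $Q_Y$. Since $Y\ge\bar f$, we have $Q_Y(u)\ge\bar Q(x,u)$. Since $\mathbb P(Y\le t)\le\mathbb P(f\le t)+\epsilon$, we also have $Q_Y(u)\ge Q(x,u-\epsilon)$ for $u>\epsilon$. Use the first bound above $1-(\alpha-1)\epsilon$ and the second below it. This gives

$$
\mathbb EY\ge\int_0^{1-\alpha\epsilon}Q(x,u)\,du+\int_{1-(\alpha-1)\epsilon}^1\bar Q(x,u)\,du.
$$

Thus $\Gamma_{\alpha\epsilon}(x)$ exceeds $c^\top x+\mathbb EY$ by at most the left side of (4). That quantity is at most $\mathbb E\bar f$, and so, by Lemma 2, at most $(\beta^*-1)\mathbb E\bar f$. Finally, $\mathbb E\bar f\le c^\top x+\mathbb EY$. $\square$

*Remark 1* For a fixed $x$, an optimal recovery set is a superlevel set of $f-\bar f$. The threshold rule proposed in [10, §2.2.2] uses $f$ instead, and can be suboptimal. Theorem 1 uses this simpler rule. By §4, no polynomial-time method has a better worst-case factor as $\epsilon\to0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

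### 3.2 Optimality cuts without big-M coefficients

Assume A3. Draw independent outcomes $\xi^1,\dots,\xi^m$, and let $p=\lfloor m\alpha\epsilon\rfloor$. Let $F(x)$ be the sum of the $m-p$ smallest values $f(x,\xi^k)$, and let $\bar F(x)$ be the sum of the $p$ largest values $\bar f(x,\xi^k)$. Put

$$
\Gamma^m(x)=c^\top x+\tfrac1m\mathbb E\big[F(x)+\bar F(x)\big].
$$

At a point $\hat x$, let $S$ and $\bar S$ be index sets attaining $F(\hat x)$ and $\bar F(\hat x)$. Let $\pi_k,\bar\pi_k$ be optimal dual solutions of (1) at $(\hat x,\xi^k)$. Our cut is

$$
\ell(x)=c^\top x+\frac1m\sum_{k\in S}\pi_k^\top\big(h(\xi^k)-Tx\big)+\frac1m\sum_{k\in\bar S}\bar\pi_k^\top\big(\bar h(\xi^k)-\bar Tx\big).\tag{5}
$$

The function $F$ is generally nonconvex, so (5) need not be valid for a given sample. It is, however, valid in expectation for every sample size.

**Proposition 1** *The function $\Gamma^m$ is convex, and $\mathbb E\ell(x)\le\Gamma^m(x)$ for all $x$, with equality at $\hat x$.*

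*Proof* The variable $F(x)$ has the law of $\sum_{j\le m-p}Q(x,u_{(j)})$, where the $u_{(j)}$ are uniform order statistics. Hence $\mathbb EF$ is convex. For every sample, $\bar F$ is convex and dominates the sum over $\bar S$ in (5). Equality at $\hat x$ is strong duality.

We claim that, almost surely, $F$ dominates the sum over $S$ in a neighborhood of $\hat x$. Near $\hat x$, a set attaining $F$ differs from $S$ only by exchanges of scenarios that are tied at $\hat x$. Boundaries of convex sets have probability zero. Therefore, almost surely, tied scenarios lie in the interior of $\arg\min f(\hat x,\cdot)$.

If $\xi^k$ lies there, then $\pi_k^\top(h(\cdot)-T\hat x)$ supports $f(\hat x,\cdot)$ at a point where that function is locally constant. So $\pi_k^\top h(\cdot)$ is constant. By weak duality, the term of scenario $k$ in (5) then bounds $f(x,\xi^j)$ from below for every $j$. This proves the claim.

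The difference quotients of $F$ are bounded. By Fatou's lemma, each directional derivative of $\mathbb EF$ at $\hat x$ is thus at least the expected slope of the sum over $S$. Convexity of $\mathbb EF$ completes the proof. $\square$

### 3.3 The algorithm

We use the cuts in the stochastic subgradient method [12].

**Algorithm 1**

1. Choose $x^1\in X$.
2. For $j=1,\dots,r$, draw $m$ new outcomes and form (5) at $x^j$. Let $x^{j+1}$ be the projection of $x^j-\nabla\ell/(2\sqrt r)$ onto $X$.
3. Implement $\bar x=\frac1r\sum_{j=1}^r x^j$.
4. After observing $\xi$, draw $m-1$ further outcomes. Recover if $f(\bar x,\xi)$ is among the $p$ largest of the $m$ normal costs, breaking ties at random.

**Theorem 2** *Under A1–A3, Algorithm 1 has risk at most $\alpha\epsilon$ and cost at most*

$$
\beta^*v(\epsilon)+\frac{2L^2}{\sqrt r}+\frac{5L}{\sqrt m}.
$$

*It is therefore an $(\alpha,\beta^*)$-approximation that solves $O(L^6/\gamma^4)$ single-scenario linear programs.*

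*Proof* By symmetry of the $m$ outcomes in Step 4, the risk is $p/m$, and the cost given $\bar x$ is at most $\Gamma^m(\bar x)$.

By Proposition 1, $\nabla\ell$ is an unbiased subgradient of $\Gamma^m$, and $\|\nabla\ell\|\le2L$. For every $x\in X$,

$$
\|x^{j+1}-x\|^2\le\|x^j-x\|^2-r^{-1/2}\nabla\ell^\top(x^j-x)+L^2/r.
$$

Summing and taking expectations gives $\mathbb E\Gamma^m(\bar x)\le\Gamma^m(x)+2L^2/\sqrt r$.

It remains to compare $\Gamma^m$ with $\Gamma_{\alpha\epsilon}$. The $L_1$ distance between two quantile functions equals that between the distribution functions. For the empirical and true laws of $f(x,\xi)$, its expectation is at most

$$
m^{-1/2}\int_0^\infty\sqrt{\mathbb P(f>t)}\,dt\le2L/\sqrt m,
$$

by the fourth-moment bound. The same holds for $\bar f$. Replacing $\alpha\epsilon$ by $p/m$ in (3) adds at most $L/\sqrt m$, by Cauchy–Schwarz. Hence $\Gamma^m\le\Gamma_{\alpha\epsilon}+5L/\sqrt m$, and Theorem 1 applies. $\square$

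*Remark 2* Theorem 1 allows the normal problem to be infeasible. To run the algorithm in that case, let all its rows be violated by $t\ge0$ at price $Mt$. This only lowers $\Gamma_{\alpha\epsilon}$, and the comparison of the algorithm with $\Gamma_{\alpha\epsilon}$ does not use $\bar f\le f$. The cost bound therefore holds with the penalty included, and with $L$ referring to the penalized problem. The expected violation in normal operation is at most $(\beta^*v(\epsilon)+\gamma)/M$.

## 4 Hardness of two-stage CCMPR

We use the following consequence of Dinur et al. [5, Lemmas 4.2 and 4.3], in its unweighted form.

**(VC)** For every fixed $k\ge4$, given a $k$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish the *yes case*, in which some vertex cover has at most $N/(k-2)$ vertices, from the *no case*, in which every vertex cover has at least $(1-1/k)N$ vertices.

**Theorem 3** *Let $\alpha\ge1$ and $\beta<2\alpha/(2\alpha-1)$. For all sufficiently small $\epsilon$, two-stage CCMPR under A1–A3 is $(\alpha,\beta)$-hard. This holds even with simple recovery and independent uniform components of $\xi$.*

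*Proof* Put $w=2\alpha-1$ and $K=k-2$, where $k$ is a large constant, and let $\epsilon(w+1)\le1/k$. Given a hypergraph, let the $\xi_i$ be independent and uniform on $[0,N/\epsilon]$. Set $c=0$ and

$$
X=\Big\{x\in[0,K]^N:\sum_{i\in E}x_i\ge K\ \text{ for every edge }E\Big\}.
$$

The normal problem minimizes $\sum_iy_i$ subject to $y_i\ge w+x_i-\xi_i$, $y_i\ge w-\xi_i$ and $y\ge0$. Recovery adds slack variables of zero cost to the first group of rows. On $X$,

$$
f=\sum_i(w+x_i-\xi_i)_+,\qquad \bar f=\sum_i(w-\xi_i)_+,\qquad \mathbb E\bar f=\epsilon w^2/2.
$$

Assumptions A1–A3 hold with $L=O(N)$.

In the yes case, let $C$ be the small cover and set $x=K\mathbf 1_C$. Recover when $\xi_i<K$ for some $i\in C$. The risk is at most $|C|K\epsilon/N\le\epsilon$. The realized cost is at most $\bar f+\sum_{i\in C}(w+K-\xi_i)_+\mathbf 1_{\xi_i\ge K}$. Therefore

$$
v(\epsilon)\le\nu:=(1+1/K)\,\epsilon w^2/2.
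$$

In the no case, fix $x\in X$ and let $a=K/k$. The set $I=\{i:x_i\ge a\}$ is a cover, so $|I|\ge(1-1/k)N$. Let $g(s)=(w+a-s)_+-(w-s)_+$ and $G=\max_{i\in I}g(\xi_i)$. Then $0\le G\le1$ and $f-\bar f\ge G$. Consequently,

$$
\text{cost}+\text{risk}\ge\mathbb E\bar f+\mathbb EG.\tag{6}
$$

For each $i$, the probability that $\xi_j>w+1$ for all $j\ne i$ is at least $1-1/k$. Summing over the disjoint events on which $i\in I$ is the only index with $\xi_i\le w+1$, we obtain

$$
\mathbb EG\ge(1-1/k)^2\,\epsilon\,(aw+a^2/2).
$$

This bound does not depend on $x$, so it applies in (6) to randomized policies as well. As $k\to\infty$, every policy of risk at most $\alpha\epsilon$ thus costs at least

$$
\epsilon\Big(\frac{w^2}2+w+\frac12-\alpha-o(1)\Big)=\epsilon\Big(\frac{w(w+1)}2-o(1)\Big).
$$

The ratio of this bound to $\nu$ tends to $(w+1)/w=2\alpha/(2\alpha-1)$. $\square$

*Remark 3* Independent standard Gaussian demands are $(\alpha,1+\frac1{50\alpha})$-hard for small $\epsilon$. Keep $X$, with $K=\lceil4\alpha\rceil$ and $k=K+2\le7\alpha$. Put $\rho=K\epsilon/(2N)$, and choose $t,s$ with $\mathbb P(\xi_i>t)=\rho$ and $\mathbb P(\xi_i>t-s)=2\rho$. Let

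$$
f=\sum_i(\xi_i-t+sx_i/K)_+,\qquad \bar f=\sum_i(\xi_i-t)_+.
$$

Log-concavity of the tail gives $\nu:=\mathbb E\bar f\le N\rho s/\ln2$. In the yes case, recovering when $\max_{i\in C}\xi_i>t-s$ has risk at most $\epsilon$ and cost $\nu$. In the no case, $f-\bar f\ge s/k$ with probability at least $3N\rho/4$, while $\alpha\epsilon\le N\rho/2$. The cost is then at least $\nu+N\rho s/(4k)\ge(1+\frac1{41\alpha})\nu$. The remaining margin absorbs the rounding of $t$ and $s$ to rationals.

## 5 Multi-stage programs with recovery

In periods $t=1,\dots,H$, we choose $x_t$ in a nonempty polytope $X_t$ and then observe $\xi_t$. Decisions may depend on the whole history, which we write as $s_t=(x_1,\xi_1,\dots,x_t,\xi_t)$. In a final stage we choose a mode, and pay $f(s_H)$ in normal operation or $\bar f(s_H)$ in recovery. There are thus $H+1$ stages. Risk, cost and $v(\epsilon)$ are defined as before. We assume:

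- **B1:** The $\xi_t$ are independent and have log-concave densities. The functions $f,\bar f$ are closed and jointly convex, with $0\le\bar f\le f\le+\infty$.

The model includes the usual joint chance constraint for a linear system with a convex safe set. Let $\bar f$ be the total cost, and let $f$ equal $\bar f$ on safe trajectories and $+\infty$ elsewhere. Costs are then counted on all trajectories, including those that fail.

For statements about running time, we also assume:

- **B2:** We can sample the noise, and $\operatorname{diam}X_t\le L$. The functions $f,\bar f$ can be evaluated in polynomial time and are $L$-Lipschitz in the decisions. They are at most $L$ for all feasible decisions and all noise in the support.

### 5.1 A convex dynamic program

To *give up* means to commit to recovery and minimize its expected cost. The resulting value functions are

$$
V_H=\bar f,\qquad V_{t-1}(s)=\min_{x\in X_t}\mathbb EV_t(s,x,\xi_t).
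$$

We add a scalar budget $b\ge0$ to the state, a familiar device in risk-averse control [2]. Here the budget must also pay for insurance against the cost of giving up. Define $U_H(s,b)=(b-f(s))_+$ and

$$
\begin{aligned}
U_{t-1}(s,b)=\max_{x\in X_t,\ b'\ge0}\ &\mathbb EU_t(s,x,\xi_t,b')\\
\text{s.t. }\ &\mathbb E\max\{b',V_t(s,x,\xi_t)\}\le b.
\end{aligned}\tag{7}
$$

Problem (7) is infeasible exactly when $b<V_{t-1}(s)$, and we then set $U_{t-1}(s,b)=0$.

By induction and Fatou's lemma, the $V_t$ are closed and convex, and the $U_t$ are upper semicontinuous and at most $b$. Optimizers therefore exist and can be chosen measurably. The *budget policy* starts with budget $b$ and follows the maximizers $(x,b')$ of (7). It gives up if (7) becomes infeasible. Otherwise, it ends in normal operation if and only if $f(s_H)$ is at most the remaining budget.

**Theorem 4** *Assume B1. Each $U_t$ is jointly log-concave, so (7) is a convex problem after taking the logarithm of its objective. For every $b>0$, the budget policy satisfies*

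$$
\max\{\text{cost},\ b\cdot\text{risk}\}\le b-U_0(b)\le v(\epsilon)+\epsilon b.\tag{8}
$$

*In particular, if $\alpha>1$ and $0<v(\epsilon)<\infty$, the choice $b=v(\epsilon)/((\alpha-1)\epsilon)$ gives risk at most $\alpha\epsilon$ and cost at most $\frac{\alpha}{\alpha-1}v(\epsilon)$.*

*Proof* The function $U_H$ is log-concave. Expectation preserves this property by Prékopa's theorem. So does maximization subject to the jointly convex constraint in (7).

For the first inequality, we show by backward induction that the policy started at $(s_t,b)$ satisfies

$$
\text{cost}\le\max\{b,V_t(s_t)\}-U_t(s_t,b),\qquad b\,(1-\text{risk})\ge U_t(s_t,b).\tag{9}
$$

Both bounds are immediate at $t=H$ and whenever the policy gives up. Otherwise, take expectations in (9) for the next period, and use the constraint in (7) together with $b'\le b$.

For the second inequality, fix any policy. Let $C_t$ and $r_t$ be its conditional cost and risk given $s_t$. Note that $C_t\ge V_t$. We claim that

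$$
U_t(s_t,b)\ge b(1-r_t)-C_t\qquad\text{for all }b\ge0.\tag{10}
$$

This holds at $t=H$ in either mode. Suppose that it holds at $t$. If $b\le C_{t-1}$, the claim at $t-1$ is trivial. Otherwise, by continuity, there is $b'\in[0,b]$ with $\mathbb E\max\{b',C_t\}=b$, where the expectation is conditional on $s_{t-1}$. This $b'$ and the policy's decision are feasible in (7). Since $U_t\ge0$, (10) implies $U_t(s_t,b')\ge(b'-C_t)_+-b'r_t$. Hence

$$
U_{t-1}(s_{t-1},b)\ge\mathbb E(b'-C_t)_+-b\,r_{t-1}=b-C_{t-1}-b\,r_{t-1}.
$$

Taking $t=0$ in (10) proves (8). $\square$

To implement (7), we use a result of Belloni et al. [3]. A convex Lipschitz function on a polytope can be minimized within $\eta$ in randomized polynomial time, given evaluations with a sufficiently small inverse-polynomial additive error.

Call a function *tractable* if it can be evaluated within any $\eta$, with failure probability at most $\eta$, in time polynomial in the input size, $L$ and $1/\eta$. Expectations of polynomially bounded tractable functions are tractable by sampling. Partial minima of convex Lipschitz tractable functions are tractable by [3]. Under B2, the effect of estimation failures can be absorbed in the additive errors below.

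**Corollary 1** *Under B1 and B2, for fixed $H$ and $\alpha>1$, there is an $(\alpha,\frac\alpha{\alpha-1})$-approximation.*

*Proof* Each $V_t$ is tractable. For $\omega>0$, define

$$
B_t(s,\omega)=\min\{b:U_t(s,b)\ge\omega\},\qquad a_t(s,x,\omega)=\min\{b':\mathbb EU_t(s,x,\xi_t,b')\ge\omega\}.
$$

Then $B_H=f+\omega$, and (7) gives

$$
B_{t-1}(s,\omega)=\min_{x\in X_t}\mathbb E\max\{a_t(s,x,\omega),V_t(s,x,\xi_t)\}.\tag{11}
$$

By log-concavity, $a_t$ is convex in $(x,\log\omega)$. It is $L$-Lipschitz in $x$, because raising all budgets by $L\|x-x'\|$ compensates for replacing $x$ by $x'$. Applying (10) to a policy that never recovers gives $0\le a_t\le\omega+L$. Convexity then yields

$$
0\le a_t(s,x,e^u\omega)-a_t(s,x,\omega)\le u(e\omega+L),\qquad0\le u\le1.\tag{12}
$$

Suppose that $B_t$ is tractable for polynomially bounded $\omega$ and $1/\omega$. Scanning a grid of values of $\omega$ gives a number between $U_t(\cdot,b')-\eta$ and $U_t(\cdot,b'+\eta)$. Averaging over $\xi_t$ and scanning $b'$ then locates $a_t$, up to errors $O(\eta)$ in its value and in $\omega$. By (12), $a_t$ is tractable. By (11), so is $B_{t-1}$. This recursion has fixed depth.

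At a state $(s,b)$, choose the largest positive multiple $\omega\le b$ of $\eta$ whose estimated $B_{t-1}(s,\omega)$ is at most $b+\eta$. Give up if there is none. Otherwise, use an approximate minimizer of (11) and an upper estimate of $a_t$. This loses at most $\eta$ in the objective of (7) and violates its constraint by $O(\eta)$. The induction for (9) therefore gives (8) with an additive error $O(H\eta)$, which we make at most $\gamma/2$.

Finally, try all positive multiples $b$ of $\gamma$ up to $(L+1)/((\alpha-1)\epsilon)+1$. The first with $(\alpha-1)\epsilon b\ge v(\epsilon)+\gamma$ has risk at most $\alpha\epsilon-\gamma/(2b)$ and cost at most $\frac\alpha{\alpha-1}v(\epsilon)+O(\gamma)$. The margin in the risk is inverse-polynomial, so simulation finds a suitable candidate. Rescale $\gamma$ to finish. $\square$

### 5.2 Three stages

With three stages, the factor need not grow as $\alpha\downarrow1$.

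**Theorem 5** *Under B1 and B2, for $H=2$ and every fixed $\alpha>1$, there is an $(\alpha,2+e)$-approximation.*

*Proof* Fix an integer $J$ with $\epsilon+5/J\le\alpha\epsilon$, and a multiplier $\tau>0$. For $s=(x_1,\xi_1,x_2)$, put

$$
V(s)=\mathbb E\bar f(s,\xi_2),\qquad U(s,\tau)=\mathbb E(\tau-f(s,\xi_2))_+.
$$

If we operate normally exactly when $f\le\tau$, the conditional value of $\text{cost}+\tau\cdot\text{risk}$ is at most $\tau-(U-V)$. The difference $U-V$ need not be log-concave. We approximate it by counting convex conditions.

For each *level* $\lambda\in\{\tau/J,2\tau/J,\dots,\tau\}$, let $\phi_\lambda(s)$ be the least $\sigma\ge0$ such that

$$
U(s,\tau+\sigma)\ge\lambda\exp\big((V(s)-\sigma)_+/\lambda\big).
$$

Taking logarithms shows that $\phi_\lambda$ is convex. It is at most $L$ and is $L$-Lipschitz in the decisions. It is also tractable for polynomially bounded $\tau$ and $1/\tau$. Indeed, $U(s,\cdot)$ is convex and vanishes at zero, so its slope at $t$ is at least $U(s,t)/t$, and small estimation errors move the crossing point only slightly. We need two further properties, in which $U=U(s,\tau)$.

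**(a)** If $\phi_\lambda(s)\le\sigma$, then $U-V\ge\lambda-2\sigma$. This follows from $e^u\ge1+u$ and $U(s,\tau+\sigma)\le U+\sigma$.

**(b)** At least $J(U-eV)/\tau-1$ levels have $\phi_\lambda(s)=0$. The condition is $\lambda\log(U/\lambda)\ge V$. Its left side is concave on $[0,U]\subseteq[0,\tau]$, vanishes at both ends, and has maximum $U/e$. So the condition holds on an interval of length at least $U-eV$ whenever this is positive.

Let $\psi_\lambda(x_1,\xi_1)=\min_{x_2\in X_2}\phi_\lambda$, with quantile function $Q_\lambda(x_1,\cdot)$. Take a policy with first decision $x_1^*$, risk at most $\epsilon$ and cost $v'\le v(\epsilon)+\gamma$. Along this policy, $\mathbb EU\ge\tau(1-\epsilon)-v'$ and $\mathbb EV_1\le\mathbb EV\le v'$. Let $u_\lambda$ be $\mathbb P(\psi_\lambda(x_1^*,\xi_1)=0)$, rounded down to a multiple of $1/J$. By (b),

$$
\frac\tau J\sum_\lambda u_\lambda\ge\tau(1-\epsilon-2/J)-(1+e)v'.\tag{13}
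$$

Enumerate the $(J+1)^J$ possible vectors $(u_\lambda)$. For each, minimize within $\gamma$ the function

$$
\mathbb EV_1(x_1,\xi_1)+\frac{J(L+1)}\gamma\sum_\lambda\int_0^{u_\lambda}Q_\lambda(x_1,u)\,du.
$$

It is convex by Lemma 1, and tractable by the empirical quantile estimate in the proof of Theorem 2. For the correct vector, its value at $x_1^*$ is at most $v'\le L$. The computed $x_1$ therefore has $\mathbb EV_1\le v'+\gamma$, and each integral is at most $\gamma/J$. Hence $\mathbb P(\psi_\lambda\le\gamma)\ge u_\lambda-1/J$ for every level.

After observing $\xi_1$, estimate each $\psi_\lambda$ within $\gamma$. Choose the largest level whose estimate is at most $2\gamma$, and a corresponding approximate minimizer $x_2$. Give up if there is no such level. The chosen level is at least $\tau/J$ times the number of levels with $\psi_\lambda\le\gamma$. Thus (a) and (13) give

$$
\text{cost}+\tau\cdot\text{risk}\le(2+e)v(\epsilon)+\tau(\epsilon+3/J)+O(\gamma).\tag{14}
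$$

We finish by mixing the policies for adjacent multipliers, as in Jain and Vazirani [6]. Let $\tau$ range over the positive multiples of $\gamma$ up to $O(JL)$. By (14), the last policy has risk at most $\epsilon'=\epsilon+4/J$. Take the first policy with this property. If it has a predecessor, mix the two so that the risk equals $\epsilon'$. In either case, (14) bounds the cost by $(2+e)v(\epsilon)+O(\gamma)$. Since $\epsilon'\le\alpha\epsilon-1/J$, a suitable mixture can be found by simulating all candidates and solving a linear program. $\square$

### 5.3 Four or more stages

A fourth stage lets the operator choose whether to face a risk before or after paying a cost. This makes the order of growth in Corollary 1 necessary.

**Theorem 6** *Let $0<\theta<1$ and $H\ge3$. For every $\alpha>1$ sufficiently close to one, there is $\epsilon>0$ such that the problems satisfying B1 and B2 are $(\alpha,(\alpha-1)^{-\theta})$-hard.*

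*Proof* By adding idle periods, it suffices to treat $H=3$. Fix $k$ with $1-4/k>\theta$. Let $\Lambda$ be the largest integer with $\alpha-1\le e^{-\Lambda}/(128k\Lambda)$. Then $e^\Lambda=(\alpha-1)^{-1+o(1)}$ as $\alpha\downarrow1$. Fix a rational $\lambda\in(0,e^{-\Lambda}]$, and put

$$
\kappa=\frac{\lambda e^{-\Lambda}}{16k},\qquad\sigma=\frac\kappa{24},\qquad M=\Big\lceil\frac8{\kappa\sigma}\Big\rceil.
$$

Given an instance of (VC), the three periods are as follows.

1. Choose $x\in[0,1]^N$ with $\sum_ix_i\le N/(k-2)$ and $\sum_{i\in E}x_i\ge1$ for every edge $E$. Observe independent $\xi_i$, uniform on $[0,N/\lambda]$.
2. Choose $y\in[0,\Lambda]$. Observe a standard exponential variable $\zeta$.
3. Choose $z\in[0,1]$. Observe a standard exponential variable $\zeta'$.

The first-stage set is nonempty, since it contains $x_i\equiv1/k$. Define

$$
A=\max_i(\Lambda-\xi_i)_+,\qquad A'=\max_i(\Lambda(1-x_i)-\xi_i)_+,\qquad Z=\max_i(x_i-\xi_i)_+,
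$$

$$
\Delta=\max\{0,\ y-\zeta,\ A-y-\zeta',\ A'-\zeta',\ Z-z\}.
$$

Let $\bar f=z_+$ and $f=z_++M\Delta$. These satisfy B1 and B2 with polynomially bounded $L$.

Put $\epsilon_0=1-\mathbb Ee^{-A}\le\lambda\Lambda$. As $N\to\infty$, $\min_i\xi_i$ converges in law, so $\epsilon_0$ converges. We can therefore fix a rational $\epsilon$ with $\epsilon_0\le\epsilon\le\epsilon_0+\kappa/16$ for all large $N$. Then $\alpha\epsilon\le\epsilon_0+\kappa/4$.

In the yes case, let $x=\mathbf 1_C$ for the small cover $C$, and choose $y=A-A'$. Choose $z=Z$ if $\zeta\ge y$, and $z=0$ otherwise. Operate normally when $\zeta\ge y$ and $\zeta'\ge A'$, in which case $\Delta=0$. This event has conditional probability $e^{-A}$, so the risk is $\epsilon_0$.

The cost is $\mathbb E[Ze^{A'-A}]$. The event $Z>0$ has probability at most $\lambda$ and implies $A\ge\Lambda-1$. It is independent of $A'$, which depends only on the coordinates outside $C$. Since $\mathbb Ee^{A'}\le1+\lambda e^\Lambda\le2$,

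$$
v(\epsilon)\le\nu:=6\lambda e^{-\Lambda}=96k\kappa.
$$

In the no case, take a randomized policy of risk at most $\alpha\epsilon$. Suppose first that its cost is at most one, and let $G=\{\Delta\le\sigma\}$. By Markov's inequality,

$$
\mathbb P(G)\ge1-\alpha\epsilon-\frac1{M\sigma}\ge1-\epsilon_0-\frac{3\kappa}8.
$$

At least $3N/4$ coordinates of $x$ are at least $1/k$, because these form a cover. At most $N/2$ coordinates exceed $4/k$. Hence $I=\{i:1/k\le x_i\le4/k\}$ has at least $N/4$ elements. The event $D=\{\min_{i\in I}\xi_i\le1/(2k)\}$ thus has probability at least $\lambda/(16k)$, and $\mathbb E[e^{-A}\mathbf 1_D]\ge\kappa$.

The event $G$ requires $\zeta\ge y-\sigma$ and $\zeta'\ge A-y-\sigma$. Therefore $\mathbb P(G\mid x,\xi,y)\le e^{-A+2\sigma}\le e^{-A}+\kappa/8$. It follows that $\mathbb P(G\setminus D)\le1-\epsilon_0-7\kappa/8$, and so $\mathbb P(G\cap D)\ge\kappa/2$.

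On $G\cap D$, we have $z\ge1/(4k)$ and $\zeta'\ge\Lambda(1-4/k)-1$. Since $z$ is chosen before $\zeta'$ is observed,

$$
\kappa/2\le4k\,\mathbb E[z]\,e^{1-\Lambda(1-4/k)}.
$$

The cost is at least $\mathbb E[z]$, and hence at least

$$
\frac{e^{\Lambda(1-4/k)}}{768\,e\,k^2}\,\nu.
$$

This number is less than one, so the bound also holds for policies that cost more than one. For $\alpha$ close to one, it exceeds $(\alpha-1)^{-\theta}\nu$. $\square$

## 6 Conclusion

With log-concave right-hand sides and nonnegative costs, the approximation threshold of two-stage CCMPR at the prescribed risk level is two, in the sense of §2.2. It is attained by ranking the normal and recovery costs separately and using Benders cuts that are valid in expectation. With independent log-concave noise, inflating the risk by $\alpha>1$ gives a convex dynamic program with factor $\alpha/(\alpha-1)$ for any horizon. From four stages on, no constant factor is achievable without inflation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

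Several questions remain open. For $\alpha>1$, our two-stage bounds meet only as $\epsilon\to0$. We have not determined the exact thresholds for Gaussian data or for more than two stages. Our guarantees also do not cover random technology matrices or arbitrary finite scenario sets.
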